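\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{On the Visible Depth of Deep Learning Driven\\ Full Waveform Inversion: A Sharp Cube Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks for Full Waveform Inversion (FWI) are trained on randomly generated velocity models and then applied to noisy records. How much noise can any such network tolerate? We answer this question, up to constants in the exponent, for horizontally layered media probed by a band-limited plane wave, with arbitrary contrast and all multiple scattering. If $N$ layers are drawn independently from finitely many rock types, the critical noise level is $\exp(-\Theta(N^{1/3}))$. Below it, a ReLU network of polynomial size recovers every layer exactly with high probability, and polynomially many training samples give a small test loss. Above it, no estimator beats a blind guess by any fixed margin, in MAE or in MSE. The visible depth therefore grows as the \emph{cube} of the signal-to-noise ratio in decibels, and the least Lipschitz constant of an accurate network is $\exp(\Theta(N^{1/3}))$. The cube becomes a square if the distribution of the layers may drift arbitrarily, and a first power if the source lacks low frequencies. Both of these laws are also sharp.
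\end{abstract}

\section{Introduction}

Deep learning is now a standard tool for inverse problems in the physical sciences. In Full Waveform Inversion (FWI), a network is trained on simulated pairs of seismic records and velocity maps, and is then asked for the velocity map behind a new record \cite{inversionnet,openfwi}. The new record is noisy, and its geology and source may differ from those of the simulation.

Deng and Lin \cite{denglin} asked how robust these networks are and how they generalize. Their bound on the loss gained under noise of norm $\eta$ is $\eta\prod_i\|W_i\|_F$, and the same product of weight norms drives their generalization bound. The wave equation enters that analysis only through a Lipschitz assumption. So it does not tell us whether the product can be small, or whether another architecture or loss would withstand much more noise. This leaves two questions.

\begin{center}
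\textit{At a given noise level, how deep can the best possible network see?\\
What weight norms and how many samples does it need?}
\end{center}

We answer both for layered media. There is a natural guess for the first. Waves in a randomly layered medium decay exponentially with depth, and the classical error bounds for layer stripping grow exponentially with depth. Both suggest that about $\log(1/\eta)$ layers are visible. When the layers are made of finitely many rock types, the true number is of order $\log^3(1/\eta)$.

Here is an outline of the reason. A wave of low frequency $a$ loses only a factor $e^{-CNa^2}$ in crossing $N$ random layers. Such a wave is far too long to resolve one layer. But once the layers above have been removed, the next one can be identified from the frequencies below $a$ by analytic continuation, at a cost of $e^{C/a}$. Rounding to the nearest rock type then erases the error, so these costs do not compound. The two factors balance at $a=N^{-1/3}$. For the converse, put $L=\log(1/\eta)$. Below depth $CL^3$, Anderson localization hides everything except a few frequency windows of width about $1/L$. Through these windows a block of layers can transmit only $O(L^2)$ bits, even when it contains a large multiple of $L^2$ layers.

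Our contributions are the following.
\begin{enumerate}
\item Matching bounds $\exp(-\Theta(N^{1/3}))$ on the tolerable noise (Theorems \ref{thm:upper} and \ref{thm:lower}). The impossibility result holds for every estimator, every fixed bandwidth, records of infinite length, and every nondegenerate law of the layer velocity, discrete or not.
\item A lower bound $\exp(cN^{1/3})$ on the product of weight norms of every useful network, together with a polynomial bound on the sample complexity (Theorem \ref{thm:gen}).
\item Sharp laws under drift of the geology and for sources without low frequencies (Theorems \ref{thm:drift} and \ref{thm:band}), and a depth limit for data at many angles of incidence (Theorem \ref{thm:angles}).
\end{enumerate}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:bg} fixes the model. Section \ref{sec:robust} proves the cube law. Section \ref{sec:gen} treats generalization and drift, and Section \ref{sec:concl} states the limitations and open problems. Two technical lemmas are proved in the appendix.

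\section{Related Work}\label{sec:related}

\subsection{Deep Learning Driven FWI}
InversionNet \cite{inversionnet} and the OpenFWI benchmarks \cite{openfwi}, which include flat layers with random velocities, exemplify the end-to-end approach. The generalization bound of \cite{denglin} belongs to the norm-based family \cite{bft,grs}. Robustness of learned inversion is studied empirically in \cite{genzel}. It is known that an accurate network must be unstable if distant models have close data \cite{kernel}. Our task is to determine how close the data of typical models are for the wave equation.

\subsection{Stability of Layered Inversion}
Noise-free data on any frequency interval determine a piecewise constant velocity \cite{bugarija}. For noisy data, the error bounds of Bruckstein, Koltracht and Kailath \cite{bkk} for layer stripping are exponential in the number of reflectors. Thresholding during the recursion is also classical \cite{bkkl}. For a related problem with continuously valued piecewise constant coefficients, exponential growth of the stability constant is necessary \cite{bdq}. The band-limited estimates of Bao and Triki \cite{baotriki} and the recent sharp estimates of Wang and Liao \cite{wangliao} concern smooth media on a fixed interval. Finite alphabets are known to permit super-resolution in linear Fourier inversion \cite{levinson}.

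The localization length of a randomly layered medium grows like $\omega^{-2}$ at low frequency \cite{sheng,fgps}. Inversion in such media has mainly aimed at the slowly varying background \cite{white}. We know of no earlier matching bounds for recovering the random layers themselves. Table \ref{tab:laws} gives a comparison.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Work & Setting & Noise level & Visible depth\\
\midrule
\cite{bkk} & layer stripping (sufficiency) & $\exp(-O(N))$ & $\gtrsim\log(1/\eta)$\\
Theorems \ref{thm:upper}, \ref{thm:lower} & random layers & $\exp(-\Theta(N^{1/3}))$ & $\asymp\log^3(1/\eta)$\\
Theorem \ref{thm:drift} & arbitrary layers & $\exp(-\Theta(N^{1/2}))$ & $\asymp\log^2(1/\eta)$\\
Theorem \ref{thm:band} & no low frequencies & $\exp(-\Theta(N))$ & $\asymp\log(1/\eta)$\\
\bottomrule
\end{tabular}
\caption{Noise tolerance for $N$ layers. The last three rows assume finitely many rock types.}
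\label{tab:laws}
\end{table}

\subsection{Origins of the Techniques}
The balance between $Na^2$ and $1/a$ also gives the exponent $1/3$ in trace reconstruction, in the work of De, O'Donnell and Servedio \cite{dos} and Nazarov and Peres \cite{np}. They rely on estimates for Littlewood-type polynomials \cite{be,bek}. The statistics used there are linear in the unknown string. Here the data are nonlinear, and the attenuation is caused by the unknown itself.

Our counting argument is in the spirit of Mandache \cite{mandache}. Bounding random matrix products through an averaged unitary representation follows Shubin, Vakilian and Wolff \cite{svw}, and controlling resonances by fractional moments follows Aizenman and Molchanov \cite{am}. The shifted grids of Appendix \ref{app:net} adapt a device of \cite{lsyz}. All the versions that we need are proved below.

\section{Backgrounds}\label{sec:bg}

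All velocities lie in a fixed interval $[v_-,v_+]\subset(0,\infty)$. We write $\mu$ for a probability law on this interval that is not a point mass, and $V$ for a finite set of at least two velocities, the \emph{rock types}. Constants $c,C>0$ may depend on these objects and on the parameters $f,\Omega,\lambda$ introduced below. They never depend on the number of layers.

\subsection{Full Waveform Inversion}
We use the acoustic equation $u_{tt}=\nabla\cdot(m^2\nabla u)$ of \cite{denglin}, in any dimension, with a velocity that depends only on the depth $x$. It equals $m_j$ on $(j-1,j)$ for $1\le j\le K$, and a known value $v_0$ elsewhere. The task is to estimate $m_1,\dots,m_N$. \emph{All results hold uniformly in $K\ge N$.}

Consider a plane wave $U(x)e^{-i\omega(t-px')}$, where $x'$ is a horizontal coordinate. We take normal incidence, $p=0$, except in Section \ref{sec:angles}. Put
\[
\tau_v=\sqrt{v^{-2}-p^2},\quad Z_v=v^2\tau_v,\quad s_v=\log\frac{Z_v}{Z_{v_0}},\quad
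S_v=\begin{pmatrix}\cosh s_v&\sinh s_v\\-\sinh s_v&-\cosh s_v\end{pmatrix}.
\]
The amplitudes $U^\pm=\frac12\big(U\pm m^2U'/(i\omega Z_{v_0})\big)$ are continuous. In a layer of velocity $v$, the vector $\psi=(U^-,U^+)^T$ solves $\psi'=-i\omega\tau_vS_v\psi$. Crossing the layer upwards therefore multiplies $\psi$ by
\[
g_v(\omega)=\exp(i\omega\tau_vS_v)=\cos(\omega\tau_v)I+i\sin(\omega\tau_v)S_v,\qquad \det g_v=1.
\]
A matrix $T=(t_{ij})$ acts on the ratio $\xi=U^-/U^+$ by $T[\xi]=(t_{11}\xi+t_{12})/(t_{21}\xi+t_{22})$. With $r_v=-\tanh(s_v/2)$, diagonalizing $S_v$ gives
\begin{equation}\label{eq:rot}
\frac{g_v[\xi]-r_v}{1-r_vg_v[\xi]}=e^{2i\omega\tau_v}\,\frac{\xi-r_v}{1-r_v\xi}.
\end{equation}
For real $\omega$, a layer is thus a hyperbolic rotation of the unit disc about $r_v$. Distinct velocities have distinct centres. No wave comes up from below depth $K$, so the reflection coefficient of the medium is $R=R_0$, where
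\[
R_n=g_{m_{n+1}}\cdots g_{m_K}[0],\qquad T_n=g_{m_1}\cdots g_{m_n},\qquad R=T_n[R_n].
\]
The first fact below follows from \eqref{eq:rot}. The second holds because $g_v(\omega)\in SU(1,1)$ for real $\omega$.

\begin{fact}\label{fact:schur}
For $\im\omega\ge0$, each $g_v$ maps the closed unit disc into itself. Hence $R_n$ is analytic and bounded by $1$ on the closed upper half-plane. Moreover $|R_n(i)|\le1-c$, and $|R_n(\omega)-r_{m_{n+1}}|\le2e^{-c\im\omega}$ for $n<K$.
\end{fact}

\begin{fact}\label{fact:su}
For real $\omega$, any product $T$ of layer matrices has operator norm $\|T\|=|t_{21}|+|t_{22}|\in[1,2|t_{22}|]$, and $\|T\|^{-1}\le|t_{21}\xi+t_{22}|\le\|T\|$ for $|\xi|\le1$.
\end{fact}

The source wavelet, after the recording filter, has a known spectrum $f$ supported in $[-\Omega,\Omega]$, with $|f|\le1$ and $f(-\omega)=\overline{f(\omega)}$. The clean record is the real sequence of time samples
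\[
\F(m)_j=\frac1{\sqrt{2\Omega}}\int_{-\Omega}^{\Omega}f(\omega)R(\omega)e^{-i\pi j\omega/\Omega}\,d\omega,\qquad j\in\Z.
\]
For two models, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\|\F(m)-\F(m')\|_2^2\le2\int_{\supp f}|R-R'|\,d\omega.
\end{equation}

\subsection{Deep Neural Networks}
An \emph{estimator} is any measurable map $G$ from records to $\R^N$. A \emph{network} is an estimator that reads finitely many samples and alternates affine maps $y\mapsto W_iy+b_i$ with $1$-Lipschitz activations. Its size is its number of weights, and its Lipschitz constant is at most $\prod_i\|W_i\|\le\prod_i\|W_i\|_F$. The loss is
\[
\Loss(\hat m,m)=\frac1N\sum_{j=1}^N\ell(\hat m_j,m_j),\qquad \ell(s,t)=|s-t|\ \text{(MAE)}\quad\text{or}\quad\ell(s,t)=|s-t|^2\ \text{(MSE)}.
\]
For layers of law $\mu$, the best guess that ignores the record has loss $\ell_0=\min_s\int\ell(s,v)\,d\mu(v)>0$.

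\subsection{Definitions}
\begin{definition}[Active source]
The source is \emph{active at} $\omega_0\in(-\Omega,\Omega)$ if, near $\omega_0$, the spectrum $f$ is analytic and not identically zero.
\end{definition}
A Ricker spectrum of any central frequency, cut off at $\pm\Omega$, is active at $0$ although it vanishes there.

\begin{definition}[Mixing]
A law on $V^K$ is \emph{$\lambda$-mixing} if there is a probability vector $(\mu_v)_{v\in V}$ such that, almost surely, for all $n\ge0$ and $v\in V$,
\[
\Big|\sum_{j=n+1}^K\big(\mathbb P(m_j=v\mid m_1,\dots,m_n)-\mu_v\big)\Big|\le\lambda.
\]
\end{definition}
Every i.i.d.\ law is $0$-mixing. Every irreducible Markov chain on $V$ is $\lambda$-mixing with $\lambda$ independent of $K$.

\begin{definition}[Opacity]
Given $\mu$ and $N$, a law of $m$ is \emph{$(\eta,\eps)$-opaque} if the following hold for both losses and every estimator $G$.
\begin{enumerate}
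\item[(a)] $\E\Loss(G(\F(m)+e),m)\ge\ell_0-\eps$ when the $e_j$ are i.i.d.\ $\mathcal N(0,\eta^2)$, independent of $m$.
\item[(b)] The same inequality holds for some noise $e=e(m)$ with $\|e\|_2\le\eta$.
\item[(c)] If $G$ is $(1/\eta)$-Lipschitz, the same inequality holds on clean data, $e=0$.
\end{enumerate}
\end{definition}

\section{Robustness Against Perturbation}\label{sec:robust}

\subsection{Main Results}

\begin{theorem}[Recovery]\label{thm:upper}
Fix $V$, $\lambda$ and a source active at $0$. For all large $N$ there is a ReLU network $G_N$ of size at most $N^C$, which reads at most $CN$ samples and is $\exp(CN^{1/3})$-Lipschitz, with the following property. For every $\lambda$-mixing law, with probability at least $1-\exp(-N^{1/3})$,
\[
G_N(\F(m)+e)=(m_1,\dots,m_N)\qquad\text{for all }e\text{ with }\|e\|_2\le\exp(-CN^{1/3}).
\]
\end{theorem}

\begin{theorem}[Impossibility]\label{thm:lower}
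Let the layers be i.i.d.\ with law $\mu$, and let $f$ and $\Omega$ be arbitrary. For every $\eps>0$ there is $c_\eps>0$ such that this law is $(\exp(-c_\eps N^{1/3}),\eps)$-opaque for all large $N$.
\end{theorem}

Since $G_N$ reads only $CN$ samples, Theorem \ref{thm:upper} also covers Gaussian noise of standard deviation $\exp(-2CN^{1/3})$, with probability tending to one. So for i.i.d.\ rock types the two theorems match for Gaussian noise, for bounded noise, and for the Lipschitz constant. The choice between MAE and MSE, studied in \cite{denglin}, does not affect the exponent.

\subsection{A Network That Sees to Depth $\log^3(1/\eta)$}

Let the source be active at $\omega_0$ and let $L$ be a large integer. We use the complex frequencies
\[
\zeta_k=\omega_0+\frac{k}{ML}+i\kappa\quad(1\le k\le M),\qquad\kappa=L^{-2},\qquad M=M_0L^2.
\]
The integer constant $M_0$ is chosen in the first lemma.

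\begin{lemma}[Continuation]\label{lem:cont}
Fix $y\ge2$ and $\theta>0$, and let $z=\omega_0+iy$. If $M_0$ is large enough, there are numbers $\gamma_k$ with $\sum_k|\gamma_k|\le e^{C_1L}$ such that $|h(z)-\sum_k\gamma_kh(\zeta_k)|\le\theta$ for every $h$ that is analytic and bounded by $1$ on the closed upper half-plane. Here $C_1$ does not depend on $L$.
\end{lemma}
\begin{proof}
Let $B(\omega)=\prod_k(\omega-\zeta_k)/(\omega-\bar\zeta_k)$. By the residue theorem,
\[
\frac y\pi\int_\R\frac{h(\omega)\,d\omega}{B(\omega)|\omega-z|^2}
=\frac{h(z)}{B(z)}+\sum_k\frac{(z-\bar z)\,h(\zeta_k)}{B'(\zeta_k)(\zeta_k-z)(\zeta_k-\bar z)}.
\]
The left side has modulus at most $1$. Multiplying by $B(z)$ gives the required formula, with error at most $|B(z)|$ and $|\gamma_k|\le C/|B'(\zeta_k)|$. Each factor of $|B(z)|^2$ equals $1-4y\kappa/|z-\bar\zeta_k|^2\le1-\kappa/y$. Hence $|B(z)|\le e^{-M_0/(2y)}\le\theta$ for large $M_0$. Finally, with $x=2\kappa ML=2M_0L$,
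\[
2\kappa|B'(\zeta_k)|=\prod_{j\ne k}\Big(1+\frac{x^2}{(j-k)^2}\Big)^{-1/2}
\ge\prod_{j\ge1}\Big(1+\frac{x^2}{j^2}\Big)^{-1}=\frac{\pi x}{\sinh\pi x}\ge e^{-\pi x}.\qedhere
\]
\end{proof}

The next two lemmas are proved in Appendices \ref{app:lin} and \ref{app:net}.

\begin{lemma}[First layer]\label{lem:lin}
Fix $D\ge1$. For large $L$ and each $k$ there is a complex vector $u_k$, supported on $|j|\le C_DL^3$, with $\|u_k\|_2\le L^C$ and $|u_k\cdot\F(m)-R(\zeta_k)|\le e^{-DL}$ for every model $m$.
\end{lemma}

\begin{lemma}[Circuits to networks]\label{lem:net}
Let $h=2^{-t}$ with $t\ge1$, and let a Boolean circuit map $(h\Z\cap[-2,2])^d$ to $V^N$. There is a ReLU network $\Psi:\R^d\to\R^N$, of size polynomial in $d$, $t$, $N$ and the size of the circuit, whose coordinates are $(Cd/h)$-Lipschitz and which has the following property. If $y^*\in[-1,1]^d$ and the circuit returns the same output at all grid points within sup-distance $3h$ of $y^*$, then $\Psi(y)$ equals that output whenever $\|y-y^*\|_\infty\le h$.
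\end{lemma}

\begin{proposition}\label{prop:strip}
Fix $C_0\ge1$. For large $L$ and $N\le L^3$ there is an $e^{CL}$-Lipschitz ReLU network $G$ of size at most $L^C$, reading at most $CL^3$ samples, such that $G(\F(m)+e)=(m_1,\dots,m_N)$ whenever $m\in V^K$, $\|e\|_2\le e^{-CL}$ and
\begin{equation}\label{eq:good}
\|T_n(\zeta_k)\|\le e^{C_0L}\qquad\text{for all }n<N,\ k\le M.
\end{equation}
\end{proposition}
\begin{proof}
Let $\Delta$ be the least distance between the points $r_v$, $v\in V$. By Fact \ref{fact:schur} we can fix $y\ge2$ so that $|R_n(\omega_0+iy)-r_{m_{n+1}}|\le\Delta/8$ always. Apply Lemma \ref{lem:cont} with $\theta=\Delta/8$, and put $D=2C_0+C_1+1$.

Suppose we are given numbers $\hat R_k$ within $\sigma=e^{-DL}$ of $R(\zeta_k)$, and have already found $m_1,\dots,m_n$. Then $T=T_n(\zeta_k)$ is known, and at the frequency $\zeta_k$
\[
T^{-1}\binom{R}{1}=\frac1{t_{21}R_n+t_{22}}\binom{R_n}{1}.
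\]
The second coordinate has modulus at least $1/(2\|T\|)$. Since $\|T^{-1}\|=\|T\|$, replacing $R$ by $\hat R_k$ moves the vector by at most $\|T\|\sigma\le1/(4\|T\|)$. Therefore $|T^{-1}[\hat R_k]-R_n(\zeta_k)|\le8\|T\|^2\sigma$, and
\[
\Big|\sum_k\gamma_k\,T_n(\zeta_k)^{-1}[\hat R_k]-r_{m_{n+1}}\Big|\le\frac\Delta4+8e^{-L}\le\frac{3\Delta}8.
\]
Rounding this sum to the nearest $r_v$ gives $m_{n+1}$ exactly. By induction we find all $N$ layers.

The procedure uses $O(NM)$ arithmetic operations. The matrix products amplify rounding errors by at most $e^{CN}$, and the divisions and weights by at most $e^{CL}$. Fixed-point arithmetic with $O(L^3)$ bits thus changes each sum by less than $\Delta/8$. With the constants hard-wired, we obtain a Boolean circuit of size $L^C$.

Apply Lemma \ref{lem:net} with $d=2M$, for the real and imaginary parts, and with $h\in[\sigma/12,\sigma/6]$. Precede $\Psi$ by the linear maps of Lemma \ref{lem:lin}, taken with $D+1$ in place of $D$. Their outputs are within $e^{-(D+1)L}+L^C\|e\|_2\le h$ of the values $R(\zeta_k)$. The composition has Lipschitz constant at most $L^C/h\le e^{CL}$.
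\end{proof}

It remains to verify \eqref{eq:good} for random layers.

\begin{lemma}\label{lem:moment}
For a $\lambda$-mixing law, $\im\zeta\ge0$ and $|\zeta|\le c$,
\[
\E\|T_n(\zeta)\|^2\le C\exp\big(Cn(\im\zeta+|\zeta|^2)\big).
\]
\end{lemma}
\begin{proof}
Put $X_j=i\tau_{m_j}S_{m_j}$ and $\bar X=\sum_v\mu_v\,i\tau_vS_v$. The matrix $-i\bar X$ is a positive multiple of a matrix of the same form as $S_v$, with a parameter between $\min_v s_v$ and $\max_v s_v$. It has real eigenvalues and a uniformly conditioned eigenbasis. So right multiplication by $\bar X$ is skew-adjoint for a Hermitian norm $|\cdot|_*$ on row vectors that is uniformly equivalent to the Euclidean norm.

Let $\E_n$ denote expectation given $m_1,\dots,m_n$, and let $Y_n=\sum_{j>n}\E_n(X_j-\bar X)$. By mixing, $\|Y_n\|\le C$. For a fixed row vector $q$ set $q_n=qT_n(I+\zeta Y_n)$. Then
\[
q_{n+1}=q_n\big(I+\zeta(X_{n+1}+Y_{n+1}-Y_n)+O(|\zeta|^2)\big),\qquad\E_n(X_{n+1}+Y_{n+1}-Y_n)=\bar X.
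\]
Since $\langle q_n\bar X,q_n\rangle_*$ is purely imaginary, $\E_n|q_{n+1}|_*^2\le(1+C\im\zeta+C|\zeta|^2)|q_n|_*^2$. Iterate, and sum over $q$ in a basis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\omega_0=0$ and $L=\lceil N^{1/3}\rceil$. Then $\im\zeta_k+|\zeta_k|^2\le3L^{-2}$, so $\E\|T_n(\zeta_k)\|^2\le e^{CL}$ for $n<N$. By Markov's inequality and a union bound over $NM$ pairs, \eqref{eq:good} holds with probability at least $1-e^{-L}$ if $C_0$ is large. Apply Proposition \ref{prop:strip}.
\end{proof}

\subsection{No Estimator Sees Deeper}

We shall replace $m$ by a model $\tilde m$ that has almost the same record but retains almost no information about the deep layers. The first lemma shows that this suffices.

\begin{lemma}\label{lem:info}
Let $z\le\eps N$. Suppose that the layers below depth $z$ are i.i.d.\ with law $\mu$ and independent of those above. Let $\tilde m$ be obtained by replacing $(m_{z+1},\dots,m_N)$ by a function $\Xi$ of this segment that takes at most $\exp(\eps^2N)$ values. If $\E\|\F(m)-\F(\tilde m)\|_2\le\eps\eta$, then the law of $m$ is $(\eta,C\eps)$-opaque.
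\end{lemma}
\begin{proof}
Clipping the outputs of $G$ to $[v_-,v_+]$ increases neither its loss nor its Lipschitz constant, so we may treat $\ell$ as bounded and Lipschitz. By independence, the mutual informations satisfy
\[
\sum_{j=z+1}^NI(m_j;\tilde m)=\sum_{j=z+1}^NI(m_j;\Xi)\le H(\Xi)\le\eps^2N.
\]
By the inequalities of Pinsker and Cauchy--Schwarz, the total variation distances between the laws of $(m_j,\tilde m)$ and the products of their marginals sum to at most $\eps N$. So any estimate computed from $\tilde m$ and independent randomness has expected loss at least $\ell_0-C\eps$.

Let $d=\|\F(m)-\F(\tilde m)\|_2$. For (a), the Gaussian measures centred at the two records are within total variation $d/\eta$. For (b), take $e=\F(\tilde m)-\F(m)$ when $d\le\eta$, which fails with probability at most $\eps$, and $e=0$ otherwise. For (c), exchanging the records changes the loss by at most $Cd/\eta$. In each case the expected loss changes by at most $C\eps$.
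\end{proof}

Next we need a quantitative form of localization. For real $\omega$ we call $\alpha=q\omega\tau_v$ the \emph{phase} of the stack $g_v^q=\exp(i\alpha S_v)$.

\begin{lemma}\label{lem:gap}
Fix $c_0>0$. Let $\omega$ be real, $k\ge1$ an integer, and $0<d\le1$. Let $V_1,V_2$ be sets of velocities of $\mu$-measure at least $c_0$ and at distance at least $c_0$. Suppose that each $v\in V_1\cup V_2$ has an exponent $1\le q_v\le k$ with $|\sin(q_v\omega\tau_v)|\ge c_0$, and that $|\sin(2q_v\omega\tau_v)|\ge d$ for $v\in V_1$. Then for i.i.d.\ layers
\[
\E\|T_n(\omega)\|^{-1}\le2\exp\Big(-\frac{cn}{k^2\log^2(2/d)}\Big).
\]
\end{lemma}
\begin{proof}
The group $SU(1,1)$ acts unitarily on $L^2$ of the unit circle, with normalized arc length, by $U_g\phi=|(g^{-1})'|^{1/2}\,\phi\circ g^{-1}$. Fact \ref{fact:su} gives $\langle U_g1,1\rangle\ge\|g\|^{-1}$. With $P=\int U_{g_v}\,d\mu(v)$ it follows that $\E\|T_n\|^{-1}\le\|P^n\|$.

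\emph{Step 1: words of equal length act alike.} Take a unit vector $\phi$, and put $\phi_j=P^j\phi$ and $\sigma=1-\|\phi_{4k}\|^2$. The variance identity gives
\[
\int\sum_{j<4k}\|U_{g_v}\phi_j-\phi_{j+1}\|^2\,d\mu(v)=\sum_{j<4k}\big(\|\phi_j\|^2-\|\phi_{j+1}\|^2\big)=\sigma.
\]
Choose $v\in V_1$ and $v'\in V_2$ at which the integrand is at most $\sigma/c_0$. By telescoping and Cauchy--Schwarz, every product $W$ of $j\le4k$ factors from $\{g_v,g_{v'}\}$ satisfies
\[
\|U_W\phi-\phi_j\|\le\theta:=\sqrt{8k\sigma/c_0}.
\]
Let $A=g_v^{q_v}$ and $B=g_{v'}^{q_{v'}}$, with phases $\alpha$ and $\beta$, and let $Q=(BA)^{-1}AB$. Comparing the words $ABA^i$ and $BAA^i$ gives
\begin{equation}\label{eq:almost}
\|U_Q\psi_i-\psi_i\|\le2\theta,\qquad\psi_i=U_{A^i}\phi,\quad i=0,1,2.
\end{equation}

\emph{Step 2: $Q$ is hyperbolic.} The matrix $S_vS_{v'}-S_{v'}S_v$ has zero diagonal, and both its other entries equal $2\sinh(s_{v'}-s_v)$. Hence
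\begin{equation}\label{eq:trace}
\tr Q=2-\det(AB-BA)=2+4\sin^2\alpha\,\sin^2\beta\,\sinh^2(s_{v'}-s_v)\ge2+c.
\end{equation}
Also $\|Q\|\le C$. So a M\"obius map of bounded distortion sends the circle to $\R\cup\{\infty\}$ and conjugates $Q$ to a dilation by a factor at least $1+c$. Let $\Gamma$ be the set of points of the circle at distance more than $r$ from both fixed points of $Q$, where $0<r\le1$. Its image lies in $\{cr\le|t|\le1/(cr)\}$. With $l=\lceil C\log(2/r)\rceil$, the sets $Q^{jl}\Gamma$, $0\le j\le7$, are therefore disjoint.

\emph{Step 3: $\theta$ cannot be small.} Suppose $\theta\le1/(100l)$. For each $i$, one of these eight sets carries at most $1/8$ of the mass of $|\psi_i|^2$. For that $j$, \eqref{eq:almost} gives
\[
\|\psi_i\|_{L^2(\Gamma)}=\|U_{Q^{jl}}\psi_i\|_{L^2(Q^{jl}\Gamma)}\le8^{-1/2}+14l\theta<\tfrac12.
\]
Each of the three sets $A^{-i}\Gamma$ thus carries less than $1/4$ of the mass of $|\phi|^2$, and some point $\xi$ lies outside all of them. Two of the points $\xi,A[\xi],A^2[\xi]$ are then within $r$ of the same fixed point. But by \eqref{eq:rot}, $A$ is boundedly conjugate to the rotation through $2\alpha$, so these points are pairwise at least $c|\sin2\alpha|\ge cd$ apart. This is a contradiction when $r$ is a small constant multiple of $d$.

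For this $r$ we conclude that $\sigma\ge c/(kl^2)$. Thus $\|P^{4k}\|^2\le1-c/(kl^2)$, and taking powers proves the lemma.
\end{proof}

Call $\omega_0\in[-\Omega,\Omega]$ \emph{transparent} if $\sin(\omega_0\tau_v)\ne0$ for at most one $v\in\supp\mu$. The transparent frequencies form a finite set containing $0$. If $\supp\mu$ is infinite, $0$ is the only one. Let $\delta(\omega)$ be the distance from $\omega$ to this set.

\begin{corollary}\label{cor:loc}
For each $L\ge1$ there is a set of measure at most $Ce^{-L}$ outside which, for $|\omega|\le\Omega$ and all $n$,
\[
\E\|T_n(\omega)\|^{-1}\le2\exp\big(-cn\min\{\delta(\omega),1/L\}^2\big).
\]
If $\Omega<\pi v_-/2$, then $\E\|T_n(\omega)\|^{-1}\le2\exp(-cn\omega^2)$ for all $|\omega|\le\Omega$.
\end{corollary}
\begin{proof}
Fix a small constant $\delta_0$.

\emph{Case 1: $0<\delta(\omega)\le\delta_0$.} Let $\omega_0$ be the nearest transparent frequency, and let $s$ be a power of two with $s\le\delta(\omega)\le2s$. If $\omega_0=0$, take any two separated sets $V_1,V_2$ of positive measure. Otherwise $\supp\mu$ is finite. Take $V_1=\{v\}$ with $\sin(\omega_0\tau_v)=0$, and let $V_2$ consist of any other atom. Give a velocity the exponent $\lceil\pi/(8s\tau_v)\rceil$ if $\sin(\omega_0\tau_v)=0$, and the exponent $1$ otherwise. In the first case the phase lies in $\pm[\pi/8,3\pi/8]$ modulo $\pi$. In the second its sine is bounded away from zero by continuity. Lemma \ref{lem:gap} applies with $k\le C/\delta(\omega)$ and $d=1/2$.

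\emph{Case 2: $\delta(\omega)\ge\delta_0$.} We use $k=1$. If $\supp\mu$ is finite, the second largest of the numbers $|\sin\omega\tau_v|$ is continuous and positive on this compact set, so two atoms have $|\sin\omega\tau_v|\ge c$. We may take $d=e^{-L}$ outside the set where $\min_v|\sin2\omega\tau_v|<e^{-L}$, which has measure at most $Ce^{-L}$. If $\supp\mu$ is infinite, then at each $\omega\ne0$ two of its points have $\sin2\omega\tau_v\ne0$. Small neighbourhoods of them serve as $V_1,V_2$ for all nearby frequencies, and compactness gives uniform $c_0$ and $d$.

For the last claim use $q_v=\lceil\pi/(8|\omega|\tau_v)\rceil$. The absolute value of the phase then lies between $\pi/8$ and $\max\{\pi/4,\Omega/v_-\}<\pi/2$.
\end{proof}

A large transfer matrix does not hide the layers beneath it at every frequency, because those layers may resonate with it. It does hide them on average.

\begin{lemma}\label{lem:res}
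If two models agree in their first $n$ layers, then for every measurable $J\subset[-\Omega,\Omega]$,
\[
\int_J|R-R'|\,d\omega\le C\Big(\int_J\|T_n\|^{-2}\,|R_n-R_n'|\,d\omega\Big)^{1/5}.
\]
\end{lemma}
\begin{proof}
For $\im\omega\ge0$ the map $T_n[\cdot]$ has no pole in the closed disc, so $\rho=t_{21}/t_{22}$ is analytic with $|\rho|<1$. The function $h=(1+\rho R_n)^{-1/2}$ has $|\arg h|\le\pi/4$. A positive harmonic function dominates the Poisson integral of its boundary values, so Fact \ref{fact:schur} gives
\[
\int_{-\Omega}^\Omega|h|\,d\omega\le C\int_\R\frac{\re h(\omega)}{1+\omega^2}\,d\omega\le C\re h(i)\le C.
\]
The same holds with $R_n'$ in place of $R_n$. Now
\[
R-R'=\frac{R_n-R_n'}{t_{22}^2\,(1+\rho R_n)(1+\rho R_n')}.
\]
Use $|R-R'|\le2|R-R'|^{1/5}$, Fact \ref{fact:su}, and H\"older's inequality with exponents $5,\frac52,\frac52$.
\end{proof}

The last lemma limits what can be seen near the transparent frequencies. For a block $b\in(\supp\mu)^w$ write $T_b=g_{b_1}\cdots g_{b_w}$.

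\begin{lemma}\label{lem:count}
Let $w\ge L\ge1$ and $a=L/w$. There is a measurable map $b\mapsto\tilde b$ of $(\supp\mu)^w$ into itself, taking at most $\exp(C_2L^2)$ values, such that
\[
|T_b(\omega)[\xi]-T_{\tilde b}(\omega)[\xi]|\le e^{-5L}\qquad\text{for real $\omega$ with }\delta(\omega)\le a,\text{ and }|\xi|\le1.
\]
\end{lemma}
\begin{proof}
At a transparent $\omega_0$, all the matrices $g_v$ but at most one equal $\pm I$, so they all preserve one Hermitian norm. In that norm $\|g_v(\omega)\|\le1+C|\omega-\omega_0|$ for complex $|\omega-\omega_0|\le2$. Hence $\|T_b\|\le e^{CL}$ on the disc $|\omega-\omega_0|\le2a$. The $j$th Taylor coefficient of $T_b$ in the variable $(\omega-\omega_0)/a$ then has norm at most $e^{CL}2^{-j}$.

For a large constant $D$, label $b$ by its first $\lceil DL\rceil$ coefficients at each transparent frequency, with real and imaginary parts rounded to multiples of $e^{-DL}$. There are at most $\exp(C_2L^2)$ labels. Let $\tilde b$ be a fixed block with the same label as $b$. For $\delta(\omega)\le a$,
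\[
\|T_b-T_{\tilde b}\|\le CDLe^{-DL}+Ce^{CL}2^{-DL}.
\]
Clearing the denominator of $T_b[\xi]$ and using Fact \ref{fact:su} gives $|T_b[\xi]-T_{\tilde b}[\xi]|\le4\|T_b\|\,\|T_b-T_{\tilde b}\|$. This is at most $e^{-5L}$ for large $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $\eps<1\le C_2$. For a small $c_1>0$ depending on $\eps$, put
\begin{equation}\label{eq:param}
L=\lfloor c_1N^{1/3}\rfloor,\qquad w=\lceil C_2L^2/\eps^2\rceil,\qquad a=L/w\in[c\eps^2/L,\,1/L].
\end{equation}
Choose $z\in[\eps N/2,\eps N]$ so that $w$ divides $N-z$. Split the layers $z+1,\dots,N$ into blocks of length $w$, and obtain $\tilde m$ by applying Lemma \ref{lem:count} to each block. The new segment takes at most $\exp(C_2L^2N/w)\le\exp(\eps^2N)$ values.

Replace the blocks one at a time, starting with the deepest. In each step the two models share their first $n\ge z$ layers, which are still the original i.i.d.\ ones. They also share everything below the block. Let $R,R'$ be their reflection coefficients, and split $[-\Omega,\Omega]$ into three parts.

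On $\{\delta(\omega)\le a\}$ we have $|R_n-R_n'|\le e^{-5L}$, so by Lemma \ref{lem:res} this set contributes at most $Ce^{-L}$ to $\int|R-R'|$. The exceptional set of Corollary \ref{cor:loc} also contributes at most $Ce^{-L}$. On the remaining set $J$, Lemma \ref{lem:res} and Jensen's inequality give
\[
\E\int_J|R-R'|\le C\Big(\int_J\E\|T_n\|^{-1}\Big)^{1/5}\le C\exp(-cza^2)\le C\exp(-c\eps^5N/L^2)\le Ce^{-L}
\]
if $c_1$ is small. By \eqref{eq:parseval} and summation over the steps,
\[
\E\|\F(m)-\F(\tilde m)\|_2\le CNe^{-L/2}\le\eps e^{-L/4}
\]
for large $N$. Apply Lemma \ref{lem:info} with $\eta=\exp(-c_1N^{1/3}/5)\ge e^{-L/4}$, and rename $C\eps$ as $\eps$.
\end{proof}

\subsection{Many Angles of Incidence Do Not Remove the Limit}\label{sec:angles}

In two or three dimensions one can also record oblique waves. Fix $0<p_*<1/(\sqrt2v_+)$, so that all rays stay within $45^\circ$ of the vertical, and let $\nu$ be a probability measure on $[0,p_*]$. The record now lies in $L^2(\nu;\ell^2(\Z))$, with coordinates taken in any orthonormal basis.

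\begin{theorem}\label{thm:angles}
Let $\Omega<\pi v_-/2$ and let the layers be i.i.d.\ with law $\mu$. For every $\eps>0$ and all large $N$, this law is $(\exp(-c_\eps N^{1/5}),\eps)$-opaque. If $\nu$ has finite support, the exponent $1/5$ can be replaced by $1/3$, with $c_\eps$ depending on the number of angles.
\end{theorem}
\begin{proof}
On $[0,p_*]$ we have $c\le\tau_v\le1/v_-$ and $\partial(Z_v^2)/\partial(v^2)=1-2v^2p^2\ge c$. So Lemma \ref{lem:res} and the last claim of Corollary \ref{cor:loc} hold uniformly in $p$, and $0$ is the only transparent frequency. For finitely many angles, concatenate the labels of Lemma \ref{lem:count} and repeat the proof of Theorem \ref{thm:lower}.

For general $\nu$, pass to the coordinates $(U,m^2U'/\omega)$. This change of basis and its inverse are bounded for $p\in[0,p_*]$. The layer matrix becomes
\[
\exp\left(\omega\begin{pmatrix}0&-v^{-2}\\1-v^2p^2&0\end{pmatrix}\right).
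\]
A product of $w$ such matrices is entire in $(\omega,p)$ and bounded by $e^{CL}$ for $|\omega|\le2L/w$ and $|p|\le2p_*$. Rounding its Taylor coefficients of degree at most $DL$ in each rescaled variable proves Lemma \ref{lem:count} for all angles at once, with $\exp(CL^3)$ labels. Repeat the proof of Theorem \ref{thm:lower} with $L=\lfloor c_1N^{1/5}\rfloor$ and $w=\lceil CL^3/\eps^2\rceil$, integrating over $\nu$. The required inequality $cza^2\ge L$ holds for small $c_1$, because $za^2\ge c\eps^5N/L^4$.
\end{proof}

\section{Generalization Error Bound}\label{sec:gen}

\subsection{Setup}
Keep the assumptions of Theorem \ref{thm:upper}. Let $\mathcal G$ be the class of all networks with the architecture of $G_N$, arbitrary real weights, and outputs clipped to $[v_-,v_+]$. The training set consists of $S$ independent copies of $(\F(m)+e,m)$. Here $m$ has an unknown $\lambda$-mixing law, and $e$ is any random noise with $\|e\|_2\le\exp(-CN^{1/3})$. The test loss is the expected loss on a fresh copy.

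\subsection{Main Result and Proof}

\begin{theorem}[Generalization]\label{thm:gen}
Let $N$ be large.
\begin{enumerate}
\item[(i)] Let $0<\theta<1$ and $\beta=\sqrt{(N^C+C\log(1/\theta))/S}$. With probability at least $1-\theta$, the training and test losses of every $G\in\mathcal G$ differ by at most $\beta$. On this event, any $G\in\mathcal G$ that minimizes the training loss to within $\beta$ has test loss at most $3\beta+C\exp(-N^{1/3})$.
\item[(ii)] Let the layers be i.i.d.\ with law $\mu$. Any network, of any architecture, whose test loss on clean data is less than $\ell_0-\eps$ satisfies
\[
\prod_i\|W_i\|_F\ge\prod_i\|W_i\|\ge\exp(c_\eps N^{1/3}).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We use two standard results. A family of sets with $k$ real parameters, whose membership is decided by $t$ arithmetic operations and comparisons, has VC dimension $O(kt)$ \cite{gj}. Over a family of VC dimension $d$, with probability at least $1-\theta$, empirical frequencies are uniformly within $C\sqrt{(d+\log(1/\theta))/S}$ of probabilities \cite{ab}.

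For each $j$, the sets $\{(y,m):\ell(G(y)_j,m_j)>s\}$, with $G\in\mathcal G$ and $s\in\R$, thus have VC dimension at most $N^C$. Take a union bound over $j$ and integrate over the bounded range of $s$. This proves the first claim of (i). The second follows because $G_N\in\mathcal G$ has test loss at most $C\exp(-N^{1/3})$. Part (ii) is clause (c) of opacity in Theorem \ref{thm:lower}.
\end{proof}

So polynomially many samples suffice at the optimal order of noise. Yet for any network that beats a blind guess, a bound of the form $(\prod_i\|W_i\|)^\alpha/S^{\alpha'}$ with $\alpha,\alpha'>0$ says nothing until $S\ge\exp(cN^{1/3})$.

\subsection{Generalization with Distribution Drift}

Deng and Lin test their networks on changed geology and changed source frequencies. The network $G_N$ already tolerates a wide drift in geology, since one choice of weights serves all $\lambda$-mixing laws. The next theorem gives the exact cost of allowing every law.

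\begin{theorem}[Arbitrary geology]\label{thm:drift}
Let $\supp\mu=V$, let the source be active at $0$, fix $\eps>0$, and let $N$ be large.
\begin{enumerate}
\item[(i)] An $\exp(C\sqrt N)$-Lipschitz ReLU network of size $N^C$ recovers $m_1,\dots,m_N$ for every $m\in V^K$ and every noise with $\|e\|_2\le\exp(-C\sqrt N)$.
\item[(ii)] There is a fixed stack of at most $\eps N$ layers from $V$ such that this stack, followed by i.i.d.\ layers of law $\mu$, is $(\exp(-c_\eps\sqrt N),\eps)$-opaque.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $\omega_0=0$ and $L=\lceil\sqrt N\rceil$. Then $\|T_n(\zeta_k)\|\le e^{Cn|\zeta_k|}\le e^{CL}$ for every model, and Proposition \ref{prop:strip} applies.

(ii) We first build a mirror. Let $A=\exp(i\alpha S_v)$ and $B=\exp(i\beta S_{v'})$, where $v\ne v'$ and $|\sin\alpha|,|\sin\beta|\ge c_0$. The inverses of $A$ and $B$ are limits of their positive powers. So by \eqref{eq:trace} some word $A^iB^jAB$ with $i,j\ge1$ has trace greater than $2$. This persists for nearby phases. By compactness there is a finite list of positive words such that, for all these $A$ and $B$, one of them has trace at least $2+c$. Its $\lceil CL\rceil$th power has norm at least $e^{13L}$.

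Let $L=\lfloor c_1\sqrt N\rfloor$, and define $w$ and $a$ from $L$ as in \eqref{eq:param}. Cover $\{\delta(\omega)>a\}$ by the dyadic shells of Case 1 in Corollary \ref{cor:loc} and, in Case 2, by the sets on which a given pair of atoms has $|\sin\omega\tau_v|\ge c$. On each of these $O(\log(1/a))$ sets, that proof provides fixed stacks $A,B$ with phases as above. Their thickness is $O(1/s)$ on a shell of scale $s$, and $O(1)$ otherwise. For each set and each word in the list, form a slab from $\lceil CL\rceil$ repetitions of the word. Pile up all the slabs. By summing a geometric series, the total thickness is at most $CL/a=Cw\le\eps N/2$ for small $c_1$.

Let $J_i$ be the set of frequencies at which slab $i$ has norm at least $e^{13L}$. These sets cover $\{\delta(\omega)>a\}$. For any two models that begin with the pile, apply Lemma \ref{lem:res} first to slab $i$ and then to the layers above it. This gives $\int_{J_i}|R-R'|\le Ce^{-26L/25}$, and hence
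\[
\int_{\delta(\omega)>a}|R-R'|\le Ce^{-L}
\]
for large $N$. Use this in place of Corollary \ref{cor:loc} in the proof of Theorem \ref{thm:lower}. The rest of that proof is unchanged.
\end{proof}

Changing the central frequency of a known Ricker wavelet affects only the constants above. Removing its low frequencies changes the law. The condition $\Omega<\pi v_-/2$ below says that the shortest wavelength spans more than four layers.

\begin{theorem}[No low frequencies]\label{thm:band}
Let $\Omega<\pi v_-/2$. Suppose that $f$ vanishes near $0$ and is active at some $\omega_0$. Fix $\eps>0$ and let $N$ be large. A ReLU network of size $N^C$ recovers $m_1,\dots,m_N$ for every $m\in V^K$ and every noise with $\|e\|_2\le e^{-CN}$. Conversely, i.i.d.\ layers of law $\mu$ are $(e^{-c_\eps N},\eps)$-opaque.
\end{theorem}
\begin{proof}
Since $\|T_n(\zeta_k)\|\le e^{Cn}$, Proposition \ref{prop:strip} applies with $L=N$. For the converse, let $z=\lfloor\eps N\rfloor$ and obtain $\tilde m$ by giving the layers $z+1,\dots,N$ one fixed velocity. By Corollary \ref{cor:loc}, $\E\|T_z\|^{-1}\le2e^{-cz}$ on $\supp f$. Lemma \ref{lem:res} and \eqref{eq:parseval} give $\E\|\F(m)-\F(\tilde m)\|_2\le Ce^{-cz}$. Apply Lemma \ref{lem:info}.
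\end{proof}

\section{Conclusion}\label{sec:concl}

For random layers of finitely many rock types, the best possible inversion sees to a depth of order $\log^3(1/\eta)$. A network of polynomial size attains this depth and polynomially many samples suffice for learning, although no accurate network has a polynomial Lipschitz constant. Arbitrary geology lowers the exponent from three to two, and the loss of low frequencies lowers it to one.

The results are asymptotic, with constants that we have not optimized or tested numerically. The recovery theorems need the rock velocities, the layer thickness and the wavelet to be known. Theorem \ref{thm:gen} concerns minimizers of the training loss and does not say that gradient descent finds them. Three problems remain open. For a continuum of incidence angles our limit is $\log^5(1/\eta)$, and we do not know whether it is attained. For continuously distributed velocities the limit $\log^3(1/\eta)$ holds but may not be sharp. Finally, media with lateral variation, such as faults, lie outside our methods.

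\appendix

\section{Proof of Lemma \ref{lem:lin}}\label{app:lin}

Fix $b>0$ so that $[\omega_0-b,\omega_0+b]\subset(-\Omega,\Omega)$ and $f$ extends analytically to the rectangle $\Pi$ with this base and height $b/2$. Let $\zeta=\zeta_k$. Since $f$ vanishes to at most finite order at $\omega_0$ and $\kappa\le|\zeta-\omega_0|\le2/L$, we have $|f(\zeta)|\ge L^{-C}$ for large $L$. For a large constant $A$, define
\[
\Phi(\omega)=\frac{\exp\big(-AL(\omega-\zeta)^2+iALb(\omega-\zeta)\big)}{2\pi i\,f(\zeta)\,(\omega-\zeta)}.
\]
Cauchy's formula gives $R(\zeta)=\oint_{\partial\Pi}\Phi fR\,d\omega$. If $\omega-\zeta=x+iy$, the exponential has modulus $\exp(-AL(x^2+y(b-y)))$. For large $L$ we have $x^2+y(b-y)\ge b^2/8$ on the three upper sides of $\Pi$, and also on the real line outside the base. Let $\Phi^*$ be the $2\Omega$-periodization of $\Phi$. Since $|fR|\le1$ on $\R$ and $|fR|\le C$ on $\Pi$,
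\[
\Big|R(\zeta)-\int_{-\Omega}^{\Omega}\Phi^*fR\,d\omega\Big|\le L^Ce^{-ALb^2/8}\le\tfrac12e^{-DL}
\]
if $A$ is large enough in terms of $D$.

On the strip $|\im\omega|\le\kappa/2$ we have $|\Phi|\le L^Ce^{-ALx^2}$, because $AL\kappa\to0$ and $|\omega-\zeta|\ge\kappa/2$. So $\Phi^*$ is analytic and bounded by $L^C$ on this strip. Shifting the contour shows that its Fourier coefficients
\[
u_{k,j}=\frac1{\sqrt{2\Omega}}\int_{-\Omega}^\Omega\Phi^*(\omega)e^{i\pi j\omega/\Omega}\,d\omega
\]
satisfy $|u_{k,j}|\le L^Ce^{-c|j|/L^2}$. By Parseval's identity, $\int\Phi^*fR=\sum_ju_{k,j}\F(m)_j$. As $\|\F(m)\|_2\le\sqrt{2\Omega}$, dropping the terms with $|j|>C_DL^3$ changes this sum by at most $\frac12e^{-DL}$. \qed

\section{Proof of Lemma \ref{lem:net}}\label{app:net}

First clip $y$ to $[-1,1]^d$, which does not increase its distance from $y^*$. For $s=0,\dots,d$ consider the grid $\Gamma_s=h(\Z+s/(d+1))$. Put $\rho=h/(4(d+1))$ and
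\[
\chi_s(y)=\min\Big\{1,\ \max\Big\{0,\ \rho^{-1}\min_i\dist(y_i,\Gamma_s)-1\Big\}\Big\}.
\]
Each distance is a sawtooth function, computed by $O(t)$ nested absolute values. Different grids are at least $4\rho$ apart, so each coordinate is closer than $2\rho$ to at most one of them. Hence for every $y$ some $s$ has $\chi_s(y)=1$.

Where $\chi_s(y)>0$, every coordinate is more than $\rho$ from $\Gamma_s$. Bisection with $O(t)$ ramp functions of width $\rho$ then computes exactly the binary digits of $j_i=\lfloor y_i/h-s/(d+1)\rfloor$. Note that $|hj_i-y_i|\le2h$. Feed $(hj_i)_i$ to the circuit, simulating each gate by $O(1)$ ReLU units. Convert its output to velocities, clip them to $[0,v_+]$, and call the result $A_s(y)$. Define, coordinatewise,
\[
\Psi(y)=\max_{0\le s\le d}\ \min\{A_s(y),\,v_+\chi_s(y)\}.
\]
This is a ReLU network of polynomial size. On each cell of the product grid $\Gamma_s^d$, the $s$th term is the minimum of a nonnegative constant and $v_+\chi_s$, and it vanishes near the walls of the cell. So each term is $(v_+/\rho)$-Lipschitz, and so is each coordinate of $\Psi$.

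Finally, let $\|y-y^*\|_\infty\le h$. Every $s$ with $\chi_s(y)>0$ feeds the circuit a point within $3h$ of $y^*$, so $A_s(y)$ is the required output. The other terms are zero, and a term with $\chi_s(y)=1$ attains the maximum. \qed

\end{document}
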